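# On the bias of the maximal spacings test: uniform samples do not have the smallest gaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximal spacings test rejects uniformity of i.i.d. points in a bounded set $K\subset\mathbb R^d$ if they leave a large homothetic copy of a convex set $A$ empty. We show that this test is asymptotically biased at every level if $A$ is centrally symmetric, is a polytope, or belongs to a certain open and dense class of convex bodies. In these cases, density waves of arbitrarily small amplitude make a large gap less likely than it is under uniformity. For balls we determine the largest possible bias to leading order. It is attained by plane waves whose frequency approaches a zero of the Fourier transform of the ball.

*Keywords.* Multivariate spacings; test for uniformity; unbiasedness; random covering; Fourier transform of a convex body

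*AMS classification:* 62H15, 62G20, 60D05, 42B10.

## 1 Introduction and main results

Much is known about the largest gap in a uniform sample, but little about how it compares with the largest gap in other samples of the same size. Write $|\cdot|$ for volume. Fix a bounded set $K\subset\mathbb R^d$ with $|K|=1$ and $|\partial K|=0$, and a convex body $A$ with $|A|=1$. The maximal spacing of i.i.d. points $X_1,\ldots,X_n$ in $K$ has volume
$$V_n=\sup\{r^d:\ x+rA\subset K\setminus\{X_1,\ldots,X_n\}\text{ for some }x\}.$$
For uniform points, Janson [8] showed that
$$\mathbb P\big(nV_n-\log n-(d-1)\log\log n-\beta\le t\big)\to\exp(-e^{-t}),\qquad t\in\mathbb R,\tag{1.1}$$
where $\beta$ depends on $A$. The test of Weiss [14] (for $d=1$) and of Berrendero, Cuevas and Pateiro-López [3] therefore rejects uniformity at level $\alpha\in(0,1)$ if $V_n$ exceeds
$$c_{n,\alpha}=\frac{\log n+(d-1)\log\log n+\beta-\log(-\log(1-\alpha))}{n}.$$

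Henze [6] proved that this test is consistent against every density that stays below $1-\varepsilon$ on some ball. He also conjectured that it has nontrivial power against densities $1+h/\log n$. His proof couples the sample with a thinned uniform sample, and so expresses the idea behind the test: a non-uniform density is too small somewhere, and the gaps there are too large. Aaron, Cholaquidis and Fraiman [1] extended (1.1) to weighted spacings under a fixed Hölder continuous density. More recent work treats rates of convergence [11], record times [10] and gaps of arbitrary convex shape [12].

We ask whether the idea behind the test is correct uniformly over alternatives. Does the uniform distribution asymptotically minimize $\mathbb P(V_n>c_{n,\alpha})$, as it minimizes the waiting time of the classical coupon collector? In other words, is the test asymptotically unbiased? We have not found this question in the literature. The answer is negative, even for balls and for smooth densities close to $1$.

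**Theorem 1.1.** *There is a class $\mathcal O$ of convex bodies of volume one, open and dense in the Hausdorff metric, such that the following holds. Suppose that*

*(a) $A$ is centrally symmetric, or (b) $A$ is a polytope, or (c) $A\in\mathcal O$.*

*Then for each $\alpha\in(0,1)$ and each $\varepsilon>0$ there are trigonometric polynomials $f_n$, with $|f_n-1|\le\varepsilon$ and $\int_Kf_n=1$, such that a sample of size $n$ with density $f_n$ on $K$ satisfies*
$$\limsup_{n\to\infty}\mathbb P(V_n>c_{n,\alpha})<\alpha .$$

A rough calculation for $d=1$ shows the mechanism. If $f$ has mean one and period $c_{n,\alpha}-1/n$, the interval $[x,x+c_{n,\alpha}]$ has probability about $c_{n,\alpha}+(f(x)-1)/n$. Gaps start at $x$ at a rate proportional to $f(x)$. The mean number of long gaps is thus multiplied by about $\int fe^{1-f}<1$. For $d\ge2$, an empty set is held in place by $d$ sample points, and their interaction can work against this gain.

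To describe the interaction, let $\sigma$ be the surface measure on $\partial A$. Call $y\in\partial A$ *regular* if the outer unit normal $\nu(y)$ is unique, which holds $\sigma$-almost everywhere. With $U$ uniform on the unit sphere, put
$$D(u_1,\ldots,u_d)=\frac1{d!}\,|\det(u_1,\ldots,u_d)|\ \mathbb P(U\text{ is a positive combination of }u_1,\ldots,u_d).$$
This is a continuous symmetric function of the unit vectors $u_j$. Formula (2.4) of [8], averaged over directions, says that
$$e^{-\beta}D(\nu(y_1),\ldots,\nu(y_d))\,\sigma(dy_1)\cdots\sigma(dy_d)$$
is a probability measure. Let $(Y_1,\ldots,Y_d)$ have this distribution, and define
$$\varphi(\xi)=\int_Ae^{i\xi\cdot y}dy,\qquad b(\xi)=d\,\mathbb Ee^{i\xi\cdot Y_1},\qquad q(\xi)=\binom d2\mathbb Ee^{i\xi\cdot(Y_1-Y_2)},\qquad s=\tfrac12|b|^2-q .$$
The function $q$ is real, and $q=0$ if $d=1$.

Our second result measures the bias. For $0<\varepsilon\le1/2$ and $\gamma\ge0$, consider all sequences of densities on $K$ with $|f_n-1|\le\varepsilon$ and $\limsup\int_K(f_n-1)^2\le\gamma$. Define $\kappa^*=\kappa^*(\varepsilon,\gamma)$ by
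$$\inf_{(f_n)}\ \liminf_{n\to\infty}\ \mathbb P(V_n>c_{n,\alpha})=1-(1-\alpha)^{\kappa^*}.$$

**Theorem 1.2.** *Let $K$ be convex. There is a constant $C$, depending only on $d$, such that:*

*(a) For every $A$ we have $\kappa^*\ge e^{-C\gamma}$. In particular, there is no bias if $\gamma=0$.*

*(b) If $A$ is a ball and $d\ge2$, then $s_d:=\max\{s(\xi):\varphi(\xi)=0\}$ is positive, and*
$$|\log\kappa^*+s_d\gamma|\le C\varepsilon\gamma\qquad\text{for }0\le\gamma\le\varepsilon^2/2.$$
*In the plane, with $\rho$ the first positive zero of the Bessel function $J_1$,*
$$s_2=J_0(\rho)^2+2\sum_{k\ge2}\frac{(-1)^k}{k^2-1}J_k(\rho)^2\approx0.234.\tag{1.2}$$

The proofs use three known ideas. Counting the extreme corners of uncovered regions goes back to the work of Hall [5] and Janson [7]; see also [11]. That a wave with $\varphi(\xi)=0$ has integral zero over each translate of $A$ is the starting point of the Pompeiu problem [15]. Proposition 2.3 below is a version for convex surfaces of a formula of Agmon and Hörmander [2].

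## 2 Proof of Theorem 1.1

We assume that $0$ lies in the interior $A^\circ$ of $A$, and we write $\lambda=nc_{n,\alpha}$ and $r=c_{n,\alpha}^{1/d}$. Then
$$e^\beta\lambda^de^{-\lambda}r^{-d}\to-\log(1-\alpha).\tag{2.1}$$

We first need the power of the test against densities that may oscillate on the scale $r$ or faster. Let $f_n:\mathbb R^d\to[\frac12,\frac32]$ be Borel functions with $\int_Kf_n=1$, and let the sample have density $f_n$ on $K$. Put
$$h_n(x)=\lambda\int_A\big(f_n(x+ry)-1\big)dy,\qquad\Gamma_n(x)=\mathbb E\prod_{j=1}^df_n(x+rY_j),\qquad\kappa_n(B)=\int_Be^{-h_n}\Gamma_n ,$$
and let $K_n$ be the set of points whose distance from $\mathbb R^d\setminus K$ exceeds $\sqrt r$.

**Proposition 2.1.** *We have $\mathbb P(V_n\le c_{n,\alpha})\le(1-\alpha)^{\kappa_n(K_n)}+o(1)$. If the $h_n$ are uniformly bounded, then*
$$\mathbb P(V_n\le c_{n,\alpha})=(1-\alpha)^{\kappa_n(K)}+o(1).$$

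*Proof.* Let $\eta$ be a Poisson process on $\mathbb R^d$ with intensity function $\lambda f_n(r\,\cdot)$, independent of $U$. Call $x$ *free* if $x+A^\circ$ contains no point of $\eta$. The free points form a closed set, and $x$ is free with probability $p(x)=e^{-\lambda-h_n(rx)}$.

A free point $x$ is a *corner* if $x+\partial A$ contains exactly $d$ points $x+y_1,\ldots,x+y_d$ of $\eta$, where the $y_j$ are regular and have linearly independent normals. It is a *$U$-corner* if $U$ is a positive combination of these normals.

The Lipschitz map $(x,y_1,\ldots,y_d)\mapsto(x+y_1,\ldots,x+y_d)$ on $\mathbb R^d\times(\partial A)^d$ has Jacobian $J(y)=|\det(\nu(y_1),\ldots,\nu(y_d))|$. By the area formula [4, §3.2], the set where $J=0$ or some $y_j$ is not regular has an image of measure zero. The $(d+1)$-tuples that lie on a translate of $\partial A$ also form a null set, since this set has dimension at most $d(d+1)-1$. Hence, almost surely, each free $x$ with at least $d$ points of $\eta$ on $x+\partial A$ is a corner.

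For measurable $\Phi\ge0$, symmetric in the $y_j$, the area formula and the Mecke equation [9, Theorem 4.4] give
$$\mathbb E\sum_{\text{corners }x}\Phi(x,y,\eta)=\frac{\lambda^d}{d!}\iint\mathbb E\big[\Phi(x,y,\eta_{x,y})\mathbf 1\{x\text{ free}\}\big]\,J(y)\prod_jf_n(rx+ry_j)\,\sigma^d(dy)\,dx,\tag{2.2}$$
where $\eta_{x,y}=\eta\cup\{x+y_1,\ldots,x+y_d\}$. The $U$-corners thus have intensity $m(x)=e^\beta\lambda^dp(x)\Gamma_n(rx)$. By (2.1),
$$\int_{B/r}m=-(1+o(1))\log(1-\alpha)\,\kappa_n(B),\tag{2.3}$$
uniformly in $B$.

We claim that, uniformly over closed cubes $Q$ of a fixed side length $M$,
$$(1-o(1))\int_Qm\le\mathbb P(Q\text{ contains a corner})\le\mathbb P(Q\text{ contains a free point})\le\int_Qm+O(\lambda^{d-1})\sup_Qp.\tag{2.4}$$

For the last inequality, suppose that $Q$ contains free points. Almost surely, a unique one of them maximizes $U\cdot x$, since the support function of a compact set is differentiable almost everywhere. Let this point $x$ lie in the relative interior of a $k$-dimensional face $S$ of $Q$. Let $x+y_1,\ldots,x+y_l$ be the points of $\eta$ on $x+\partial A$, and choose an outer normal $\nu_j$ at each $y_j$. If $z$ is small and parallel to $S$, and if $\nu_j\cdot z\le0$ for all $j$, then $x+z$ is a free point of $Q$. It follows that $l\ge k$, for otherwise both $x+z$ and $x-z$ would be such points for some $z\neq0$.

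If $k=d$, then $x$ is a corner. Taking for $-z$ small multiples of the basis dual to $(\nu_j)$, we see that $x$ is a $U$-corner. This case has probability at most $\int_Qm$. If $k<d$, apply the Mecke equation and the area formula on $S\times(\partial A)^k$, where the Jacobian is bounded. They show that the mean number of free $x\in S$ with at least $k$ points of $\eta$ on $x+\partial A$ is $O(\lambda^k)\sup_Qp$.

For the first inequality in (2.4), call a $U$-corner in $Q$ *good* if it is the unique maximizer just described. There is at most one good corner. Fix regular $y_1,\ldots,y_d$ with independent normals, and fix a value of $U$ that is a positive combination of these normals. By compactness, $\max_j\nu(y_j)\cdot z$ has a positive lower bound on the unit vectors $z$ with $U\cdot z\ge0$. Since the $y_j$ are regular, there is a $\delta>0$ such that
$$0<\|z\|\le\delta,\quad U\cdot z\ge0\qquad\Longrightarrow\qquad y_j\in z+A^\circ\ \text{ for some }j.$$
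The corner $x$ is therefore good unless some $x+z$ with $\delta\le\|z\|\le M\sqrt d$ is free.

Again by compactness, there are finitely many balls, disjoint from $A$, such that $z+A^\circ$ contains one of them for each such $z$. Given that $x$ is free, the corner thus fails to be good with probability at most $Ce^{-c\lambda}$. Here $C$ and $c>0$ depend on $y$, $U$ and $M$, but not on $x$ or $f_n$. Now (2.2), the bounds on $f_n$ and dominated convergence show that the mean number of good corners is $(1-o(1))\int_Qm$. This proves (2.4).

Next, arrange cubes of side $M$ periodically, separated by corridors of width $M_0=1+\operatorname{diam}A$. By averaging, some translate of this pattern carries at least the fraction $(M/(M+M_0))^d$ of $\int_{K_n/r}m$. Let $\mathcal Q$ consist of its cubes that meet $K_n/r$. The sets $Q+A$, $Q\in\mathcal Q$, are disjoint, so independence and (2.4) give
$$\mathbb P(\text{no }Q\in\mathcal Q\text{ contains a corner})\le\exp\Big(-(1-o(1))\Big(\frac M{M+M_0}\Big)^d\int_{K_n/r}m\Big).\tag{2.5}$$

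In the other direction, let the $h_n$ be uniformly bounded. Since $|\partial K|=0$, we have $\kappa_n(K_n)=\kappa_n(K)+o(1)$, and $(1+o(1))r^{-d}$ cubes of the unit grid meet $K/r$. Each of them contains a free point with probability $O(r^d)$. The events that they contain no free point are increasing in $\eta$, and hence positively correlated by the Harris inequality [9, Theorem 20.4]. Together with (2.3) and (2.4), this yields
$$\mathbb P(K/r\text{ contains no free point})\ge(1-\alpha)^{\kappa_n(K)}-o(1).\tag{2.6}$$

Finally, let $\eta^\pm$ have the intensity of $\eta$ multiplied by $1\pm n^{-1/3}$. This changes $p$ and $m$ by uniform factors $1+o(1)$, so (2.5) and (2.6) remain true. The number of points of $\eta^\pm$ in $K/r$ is Poisson with mean $n\pm n^{2/3}$. We can therefore arrange that, with probability tending to one,
$$\eta^-\cap(K/r)\subset\{X_1/r,\ldots,X_n/r\}\subset\eta^+.$$
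On this event, $V_n>c_{n,\alpha}$ implies that $\eta^-$ has a free point in $K/r$. Conversely, let $x$ be a corner of $\eta^+$ in a cube of $\mathcal Q$, and let $z$ be small with $\nu(y_j)\cdot z<0$ for all $j$. Then the compact set $x+z+A$ avoids $\eta^+$, and for large $n$ it lies in the interior of $K/r$. It can be enlarged, so $V_n>c_{n,\alpha}$. Both assertions now follow from (2.3), (2.5) and (2.6) by letting $n\to\infty$ and then $M\to\infty$. ∎

It thus suffices to find densities with uniformly bounded $h_n$ and $\limsup\kappa_n(K)<1$. In cases (a) and (c) we use a single wave. Its frequency is moved slightly away from a zero of $\varphi$, so that $e^{-h_n}$ is small where $\Gamma_n$ is large.

**Proposition 2.2.** *Let $0<\varepsilon\le1/2$, and let $(\xi_n)$ be a bounded sequence with*
$$\lambda\varphi(\xi_n)-b(\xi_n)\to0.\tag{2.7}$$
*For suitable $\theta_n$, the function $f_n(x)=1+\varepsilon\cos(\xi_n\cdot x/r+\theta_n)$ is a density on $K$. The $h_n$ are uniformly bounded, $\int_K(f_n-1)^2\to\varepsilon^2/2$, and*
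$$\limsup_{n\to\infty}\big|\kappa_n(K)-1+\tfrac12s(\xi_n)\varepsilon^2\big|\le C\varepsilon^3,$$
*where $C$ depends only on $d$.*

*Proof.* The integral of the cosine over $K$ changes its sign when $\pi$ is added to $\theta_n$, so it vanishes for some $\theta_n$. With $\theta=\xi_n\cdot x/r+\theta_n$ we have
$$h_n(x)=\varepsilon\operatorname{Re}\big(\lambda\varphi(\xi_n)e^{i\theta}\big),\qquad\Gamma_n(x)=\mathbb E\prod_j\big(1+\varepsilon\cos(\theta+\xi_n\cdot Y_j)\big).$$
Passing to subsequences, we may assume $\xi_n\to\xi$. Then $\varphi(\xi)=0$, so $\xi\ne0$. For $x$ uniform on $K$, the Riemann–Lebesgue lemma shows that $\theta$ is asymptotically uniform modulo $2\pi$. This gives the limit of $\int_K(f_n-1)^2$. It also shows that $\kappa_n(K)$ tends to the mean over $\theta$ of
$$e^{-\varepsilon L_1}\big(1+\varepsilon L_1+\varepsilon^2L_2+O(\varepsilon^3)\big)=1+\varepsilon^2\big(L_2-\tfrac12L_1^2\big)+O(\varepsilon^3),$$
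where
$$L_1=\operatorname{Re}\big(b(\xi)e^{i\theta}\big),\qquad L_2=\binom d2\mathbb E\big[\cos(\theta+\xi\cdot Y_1)\cos(\theta+\xi\cdot Y_2)\big].$$
The means of $L_1^2$ and $L_2$ are $|b(\xi)|^2/2$ and $q(\xi)/2$. ∎

We must therefore find a zero of $\varphi$ at which $s>0$. Since $\partial A$ need not be smooth, we use averages over high frequencies instead of the method of stationary phase. Put
$$\langle F\rangle_R=\frac1R\int_{\|\xi\|\le R}F(\xi)\,d\xi .$$
An *amplitude* is a finite sum $a(y,u)=\sum_ja_j(y)c_j(u)$, with $a_j$ bounded and Borel on $\partial A$ and $c_j$ continuous on the unit sphere. We write
$$T_a(\xi)=\int a(y,\xi/\|\xi\|)\,e^{i\xi\cdot y}\,\sigma(dy).$$

**Proposition 2.3.** *Let $d\ge2$. Every amplitude satisfies*
$$\lim_{R\to\infty}\langle|T_a|^2\rangle_R=(2\pi)^{d-1}\int\big(|a(y,\nu(y))|^2+|a(y,-\nu(y))|^2\big)\,\sigma(dy).$$
*If $a$ does not depend on $u$, then $\langle|T_a|^2\rangle_R\le C_A\sup|a|^2$ for all $R>0$.*

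*Proof.* For a Schwartz function $\chi$, with $\hat\chi(z)=\int\chi(\zeta)e^{i\zeta\cdot z}d\zeta$, Fubini's theorem gives
$$\frac1R\int T_{a_j}(\xi)\overline{T_{a_k}(\xi)}\,\chi(\xi/R)\,d\xi=\int a_j(y)\Big[R^{d-1}\int\overline{a_k(y')}\,\hat\chi(R(y-y'))\,\sigma(dy')\Big]\sigma(dy).$$
By convexity, a ball of radius $t$ has $\sigma$-measure $O(t^{d-1})$. The bracket is therefore bounded by a constant times $\sup|a_k|$. A Gaussian $\chi$ now gives the second assertion.

Almost every $y$ is regular and is a Lebesgue point of $a_k$. Near such a point, $\partial A$ is the graph over the tangent plane of a function whose gradient tends to zero at $y$. Hence the bracket tends to
$$\overline{a_k(y)}\int_{\nu(y)^\perp}\hat\chi=\overline{a_k(y)}\,(2\pi)^{d-1}\int_{\mathbb R}\chi(t\nu(y))\,dt.$$
By dominated convergence, the measures $\mu_R^{jk}(d\zeta)=R^{d-1}T_{a_j}(R\zeta)\overline{T_{a_k}(R\zeta)}\,d\zeta$ converge vaguely. They satisfy $|\mu^{jk}_R|\le\mu^{jj}_R+\mu^{kk}_R$, and their limits charge neither the origin nor the unit sphere. The limit relation thus extends to
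$$\chi(\zeta)=(c_j\bar c_k)(\zeta/\|\zeta\|)\,\mathbf 1\{\|\zeta\|\le1\}.$$
Summing over $j$ and $k$ gives the first assertion. ∎

*Proof of Theorem 1.1.* For $d=1$ only intervals occur, so we may assume $d\ge2$ in (a) and (c). Integrating out variables in $D$, we then have
$$b(\xi)=\int w(\nu(y))e^{i\xi\cdot y}\sigma(dy),\qquad q(\xi)=\iint w_2(\nu(y),\nu(y'))e^{i\xi\cdot(y-y')}\sigma(dy)\sigma(dy'),\tag{2.8}$$
with continuous functions $w$ and $w_2$. Here $w>0$, because the normals of $A$ are not concentrated on a hyperplane. Also $w_2(u,\pm u)=0$, because of the determinant in $D$.

**(a)** Let $A=-A$. Then $w$ is even, and $\varphi$ and $b$ are real. We first show that
$$\langle|q|\rangle_R\to0.\tag{2.9}$$

Up to a constant, $w_2(u,u')$ is the integral of $D(u,u',\nu_3,\ldots,\nu_d)$ over $y_3,\ldots,y_d$, where $\nu_j=\nu(y_j)$. By symmetry we may average over the signs of $\nu_3,\ldots,\nu_d$. Suppose that these vectors span a parallelepiped of $(d-2)$-volume $v>0$, with $v=1$ if $d=2$. Let $\Pi$ be the projection onto their orthogonal complement, identified with $\mathbb C$, and let $\psi\in[-\pi,\pi]$ be the angle from $\Pi u'$ to $\Pi u$. The cones generated by $u,u',\pm\nu_3,\ldots,\pm\nu_d$, when nondegenerate, tile a wedge that contains $U$ with probability $|\psi|/(2\pi)$. Hence
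$$\sum_{\pm}D(u,u',\pm\nu_3,\ldots,\pm\nu_d)=\frac{v}{2\pi\,d!}\,|\Pi u|\,|\Pi u'|\,\psi\sin\psi .$$

The periodic extension of $\psi\sin\psi$ is Lipschitz, so its Fourier series converges absolutely. We obtain
$$w_2(u,u')=\int g_\omega(u)\overline{g_\omega(u')}\,\Lambda(d\omega),\qquad g_\omega(u)=|\Pi u|\,e^{ij\arg\Pi u},$$
where $\Lambda$ is a finite signed measure on the indices $\omega=(y_3,\ldots,y_d,j)$, $j\in\mathbb Z$. Each $g_\omega$ is continuous and bounded by $1$, and $q=\int|T_{g_\omega\circ\nu}|^2\,\Lambda(d\omega)$. Now put
$$a_\omega(y,u)=g_\omega(u)\,\frac{1+u\cdot\nu(y)}2+g_\omega(-u)\,\frac{1-u\cdot\nu(y)}2 .$$
Expanding the square and using $w_2(\pm u,\pm u)=0$ for all choices of signs, we get $\int|T_{a_\omega}|^2\,\Lambda(d\omega)=0$. Thus
$$\langle|q|\rangle_R\le\int\Big\langle\Big||T_{g_\omega\circ\nu}|^2-|T_{a_\omega}|^2\Big|\Big\rangle_R\,|\Lambda|(d\omega).$$
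The amplitude $a_\omega-g_\omega\circ\nu$ vanishes for $u=\pm\nu(y)$. By Proposition 2.3 and the Cauchy–Schwarz inequality, the integrand tends to zero for each $\omega$. It is bounded uniformly in $\omega$ and $R$, since $|T_{a_\omega}|\le|T_1|+\sum_l|T_{e_l\cdot\nu}|$, where $e_1,\ldots,e_d$ is the standard basis. This proves (2.9).

Let $H(u)=\max_{y\in A}u\cdot y$, let $\ell=2\pi/\min_{\|u\|=1}H(u)$, and write $F^*(\xi)=\max_{\|z\|\le\ell}|F(\xi+z)|$. Since $q$ is the Fourier transform of a measure with compact support, $q=q*\chi$ for some Schwartz function $\chi$. Hence $q^*\le|q|*\chi^*$, and (2.9) yields
$$\langle q^*\rangle_R\le\int\chi^*(z)\,\frac{R+\|z\|}R\,\langle|q|\rangle_{R+\|z\|}\,dz\to0.$$

For $t>0$ and unit vectors $u$, put
$$Z(tu)=b(tu)+i\,w(u)\,t\,\varphi(tu),\qquad\tilde Z(tu)=\frac{\partial}{\partial t}Z(tu)-iH(u)Z(tu).$$
By the divergence theorem, $Z=T_a$ and $\tilde Z=T_{\tilde a}$, where
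$$a(y,u)=w(\nu(y))+w(u)\,u\cdot\nu(y),\qquad\tilde a(y,u)=i\,a(y,u)\,(u\cdot y-H(u)).$$
We have $a(y,\nu(y))>0$, $a(y,-\nu(y))=0$ and $\nu(y)\cdot y=H(\nu(y))$. By Proposition 2.3, $\langle|Z|^2\rangle_R$ has a positive limit, whereas $\langle|\tilde Z|^2+q^*\rangle_R\to0$.

Divide $\{\|\xi\|\ge\ell\}$ into radial segments of length $\ell$. On each of them the polar weight $t^{d-1}$ varies by a factor of at most $2^{d-1}$. So for each $\delta>0$ there are a direction $u$ and an interval $I\subset[\ell,\infty)$ of length $\ell$ with
$$\int_I\big(|\tilde Z|^2+q^*\big)(tu)\,dt<\delta\int_I|Z(tu)|^2dt.$$
Take $\delta<1/8$ with $\ell\sqrt\delta\le1/2$. Let $t_0$ maximize $|Z(tu)|$ on $I$, and put $z_0=e^{-iH(u)t_0}Z(t_0u)\neq0$. For all $t\in I$,
$$\big|e^{-iH(u)t}Z(tu)-z_0\big|\le\int_I|\tilde Z(t'u)|\,dt'\le\tfrac12|z_0|,\qquad|q(tu)|\le\min_{t'\in I}q^*(t'u)\le\delta|z_0|^2 .$$

The argument of $Z(tu)$ therefore increases by at least $2\pi-\pi/3>\pi$ along $I$, so its imaginary part takes both signs. Thus the analytic function $t\mapsto\varphi(tu)$ changes sign at some point $\xi=t_1u$ with $t_1\in I$. There $|b(\xi)|=|Z(\xi)|\ge|z_0|/2$, and so
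$$s(\xi)\ge(\tfrac18-\delta)|z_0|^2>0.$$
The change of sign provides $\xi_n\to\xi$ with $\lambda\varphi(\xi_n)=b(\xi)$ for large $n$. Propositions 2.1 and 2.2, with $\varepsilon$ small, now give the assertion.

**(b)** The facet normals of $A$, weighted by the areas of the facets, sum to zero. Choose facets $F_1,\ldots,F_k$, with normals $\nu_j$ and with $k\geq 2$ as small as possible, such that $\sum_jt_j\nu_j=0$ for some $t_j>0$. By minimality this is the only linear relation among the $\nu_j$, up to a factor. So any $k-1$ of them are linearly independent. Moreover, if $k>2$, then $A$ has no parallel facets.

Fix $M>0$ and $0<\varepsilon\le1/(2k)$. Choose $\tau=M\lambda+O(1)$ such that $\tau\sum_jt_jH(\nu_j)\equiv\pi/2$ modulo $2\pi$, where $H$ is again the support function of $A$. Put
$$f_n(x)=1+\varepsilon\sum_{j=1}^k\cos\big(\tau t_j\,\nu_j\cdot(x+z_n)/r\big).$$
If $k=2$, the two cosines coincide and we keep only one of them. As a function of $z_n$, the integral $\int_K(f_n-1)$ is a real trigonometric polynomial without constant term. We can therefore choose $z_n$ so that it vanishes.

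Let $\theta_j=\tau t_j\big(\nu_j\cdot(x+z_n)/r+H(\nu_j)\big)$, so that $\sum_j\theta_j\equiv\pi/2$. As a function of $y$, the $j$th wave in $f_n(x+ry)$ has the constant phase $\theta_j$ on $F_j$. Its mean over any facet not parallel to $F_j$ is $o(1)$, uniformly in $x$. The divergence theorem thus gives, also for $k=2$,
$$h_n(x)=\frac\varepsilon M\sum_{j=1}^k\frac{\sigma(F_j)}{t_j}\sin\theta_j+o(1).$$
The points $Y_1,\ldots,Y_d$ lie on distinct facets, and given these facets they are independent and uniform on them. Hence
$$\Gamma_n(x)=\sum_{S\subset\{1,\ldots,k\}}p_S\prod_{j\in S}(\varepsilon\cos\theta_j)+o(1),$$
where $p_S$ is the probability that each $F_j$, $j\in S$, contains one of the $Y_l$. We have $p_\emptyset=1$, and $p_{\{1,\ldots,k\}}=0$ by linear dependence. For $S_j=\{1,\ldots,k\}\setminus\{j\}$ we have $p_{S_j}>0$, since the corresponding normals extend to a basis of facet normals.

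Let $x$ be uniform on $K$. By the Riemann–Lebesgue lemma, any $k-1$ of the $\theta_j$ are in the limit independent and uniform modulo $2\pi$. So $\int_K\Gamma_n\to1$. For a proper subset $S$, the limiting mean of $\sin\theta_j\prod_{l\in S}\cos\theta_l$ vanishes unless $S=S_j$. In that case it equals $2^{1-k}$, because $\sin\theta_j=\cos\sum_{l\ne j}\theta_l$. Expanding $e^{-h_n}$, we find
$$\lim_{n\to\infty}\kappa_n(K)=1-\frac{2^{1-k}\varepsilon^k}M\sum_{j=1}^k\frac{\sigma(F_j)}{t_j}\,p_{S_j}+O(M^{-2}).$$
This is less than $1$ for large $M$. Since $|f_n-1|\le k\varepsilon$ and $\varepsilon$ can be arbitrarily small, Proposition 2.1 gives the assertion.

**(c)** Let $\mathcal O$ be the class of those $A$ for which there is a closed two-dimensional rectangle $W\subset\mathbb R^d$ with the following two properties:

- $s>0$ on $W$;
- $\varphi$ has no zero on the contour of $W$ and has nonzero winding number about $0$ along it.

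These conditions are invariant under translations of $A$. If they hold, $\varphi-b/\lambda$ has the same winding number for large $n$, and hence a zero $\xi_n\in W$. Propositions 2.1 and 2.2 then give the assertion.

The image of $\sigma$ under $y\mapsto(y,\nu(y))$ is a support measure, and it depends weakly continuously on $A$ [13, Theorem 4.2.1]. Since $D$ is continuous, $\varphi$, $b$ and $q$ depend continuously on $A$, uniformly on $W$. So $\mathcal O$ is open.

To prove that $\mathcal O$ is dense, take any polytope and a small $\delta>0$. At distance $\delta$ above a highest point, in the direction $e_d$, centre a horizontal axis-parallel $(d-1)$-cube of side $2\delta$. At distance $\delta$ below a lowest point, centre one of side $\delta$. Take the convex hull and rescale it to volume one. The resulting polytopes $A$ are dense. After renaming $\delta$, each has facets $F_\pm$ with normals $\pm e_d$ that are cubes with sides $2\delta$ and $\delta$ and with centres $x_\pm$. We show that $A\in\mathcal O$.

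For $\xi=te_d+\tau e_1$ with $0<\tau<\pi/\delta$, put $z_\pm=\int_{F_\pm}e^{i\xi\cdot y}\sigma(dy)$. Then $|z_-|$ is positive and depends only on $\tau$, and
$$z_+/z_-=2^{d-1}\cos(\tau\delta/2)\,e^{i\xi\cdot(x_+-x_-)}.$$
This ratio is periodic in $t$. It equals $1$ at points $(t_m,\tau_0)$ with $t_m\to\infty$, and there it has an invertible derivative as a map into $\mathbb C$. As $t\to\infty$, the integrals over all other facets tend to zero, uniformly in $\tau$. By the divergence theorem and (2.8),
$$it\varphi=z_+-z_-+o(1),\qquad b=w(e_d)z_++w(-e_d)z_-+o(1),\qquad q=o(1).$$
A small rectangle of fixed size centred at $(t_m,\tau_0)$ therefore has both required properties for large $m$. ∎

## 3 Proof of Theorem 1.2

Let $(f_n)$ be one of the sequences in the definition of $\kappa^*$. Extend $f_n$ by $1$ outside $K$, and put $g_n=f_n-1$. By Proposition 2.1, a lower bound for $\kappa^*$ follows from one for $\liminf\kappa_n(K_n)$. Passing to a subsequence, we may assume that $\kappa_n(K_n)$ is bounded.

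We have $|h_n|\le\lambda$, $\int_{\mathbb R^d}h_n=0$ and $2^{-d}\le\Gamma_n\le2^d$. Since $K$ is convex, the supports of $h_n$ and $\log\Gamma_n$ meet the complement of $K_n$ in a set of volume $O(\sqrt r)=o(1/\lambda)$. Jensen's inequality on $K_n$ thus gives
$$\log\kappa_n(K_n)\ge\int_{\mathbb R^d}\log\Gamma_n+o(1).$$
Put
$$L_1(x)=d\,\mathbb Eg_n(x+rY_1),\qquad L_2(x)=\binom d2\mathbb E[g_n(x+rY_1)g_n(x+rY_2)],\qquad N(x)=\mathbb E[g_n(x+rY_1)^2].$$
Then $N\le\varepsilon^2$. With constants depending only on $d$, we have $L_1^2+|L_2|=O(N)$ and $\Gamma_n=1+L_1+L_2+O(\varepsilon N)$. Hence
$$\log\Gamma_n=L_1+L_2-\tfrac12L_1^2+O(\varepsilon N).$$

Let $\mu_n$ be the image of the measure $(2\pi)^{-d}|\hat g_n(\zeta)|^2d\zeta$ under $\zeta\mapsto r\zeta$. Its total mass is $\int g_n^2=\int N$. Since $\int L_1=0$, Plancherel's theorem yields
$$\log\kappa_n(K_n)\ge-\int s\,d\mu_n-C\varepsilon\gamma+o(1).\tag{3.1}$$
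As $|s|\le d^2$, part (a) follows.

Now let $A$ be a ball centred at the origin, with $d\ge2$. Then $Y_1$ is uniform on a sphere and $Y_1-Y_2$ has a Lebesgue density, so $s$ vanishes at infinity. By the proof of Theorem 1.1(a), the maximum $s_d$ exists and is positive. The negative part of $h_n$ satisfies $h_n^-\le e^{-h_n}$, and therefore
$$\int|\varphi|^2d\mu_n=\frac1{\lambda^2}\int h_n^2\le\frac1\lambda\int|h_n|=\frac2\lambda\int h_n^-\le\frac{2^{d+1}\kappa_n(K_n)+o(1)}\lambda\to0.$$
For each $\delta>0$, the set $\{s\ge s_d+\delta\}$ is compact and contains no zero of $\varphi$, so its $\mu_n$-measure tends to zero. Thus $\limsup\int s\,d\mu_n\le s_d\gamma$, and (3.1) gives $\log\kappa^*\ge-s_d\gamma-C\varepsilon\gamma$.

For the reverse inequality we may assume $\gamma>0$. Let $\xi$ attain the maximum $s_d$. The positive zeros of $J_{d/2}$ are simple, so $\varphi$ changes sign at $\xi$, and (2.7) holds for some sequence $\xi_n\to\xi$. Propositions 2.1 and 2.2, with amplitude $\sqrt{2\gamma}\le\varepsilon$, give
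$$\log\kappa^*\le\kappa^*-1\le-s_d\gamma+C\varepsilon\gamma .$$

Finally, let $d=2$ and $\rho=\|\xi\|/\sqrt\pi$. Then $\varphi=2J_1(\rho)/\rho$ and $b=2J_0(\rho)$. The angle $\psi$ between $Y_1$ and $Y_2$ has density $\psi\sin\psi/(2\pi)$ on $[-\pi,\pi]$, so
$$\mathbb E\cos k\psi=\frac{(-1)^k}{1-k^2},\qquad k\ne\pm1.$$
The Jacobi–Anger expansion gives $q=\sum_{k\in\mathbb Z}J_k(\rho)^2\,\mathbb E\cos k\psi$. At each positive zero $\rho$ of $J_1$, the value of $s$ is therefore the series in (1.2).

At the first zero, $\rho=3.8317\ldots$, this series equals $0.2338\ldots$. At all later zeros, $|J_2|=|J_0|<0.301$, since the successive extrema of $J_0$ decrease in modulus. Using $2\sum_{k\ge1}J_k^2\le1$, we get $s\le\frac53J_0^2+\frac1{15}<0.22$ there. This proves (1.2). ∎

## 4 Concluding remarks

1) The bias is not caused by the asymptotic critical value. The proofs use only (2.1), which by (1.1) also holds for the exact $(1-\alpha)$-quantile of $V_n$ under uniformity. The exact test is thus biased for all large $n$. Our densities depend on $n$ and $\alpha$, so there is no conflict with the consistency proved in [6].

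2) A point is free precisely if it is not covered by the sets $z-A^\circ$, $z\in\eta$. The proof of Proposition 2.1 also applies on the flat torus. Moving $\xi_n$ by $O(r)$ makes the wave in Proposition 2.2 periodic without affecting (2.7). So, for large $n$, uniform centres do not maximize the probability that $n$ i.i.d. balls of volume $c_{n,\alpha}$ cover the torus, and the shortfall does not tend to zero.

3) Let $f_n=1+h/\log n$ on $K$, with $h$ bounded and measurable and $\int_Kh=0$. Proposition 2.1 gives the limiting power $1-(1-\alpha)^\kappa$ with $\kappa=\int_Ke^{-h}\ge1$, in agreement with the conjecture in [6]. These alternatives cannot reveal the bias, because $\Gamma_n\to1$ for them.

4) Theorem 1.1 leaves out a nowhere dense class of bodies that are neither centrally symmetric nor polytopes. We conjecture that the test is asymptotically biased for these as well. We also do not know whether, for balls and $d\ge2$, the power can tend to zero when the densities are unrestricted.

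## References

[1] Aaron, C., Cholaquidis, A., and Fraiman, R. (2017). A generalization of the maximal-spacings in several dimensions and a convexity test. *Extremes* 20, 605–634.

[2] Agmon, S., and Hörmander, L. (1976). Asymptotic properties of solutions of differential equations with simple characteristics. *J. Analyse Math.* 30, 1–38.

[3] Berrendero, J.R., Cuevas, A., and Pateiro-López, B. (2012). A multivariate uniformity test for the case of unknown support. *Statist. Comput.* 22, 259–271.

[4] Federer, H. (1969). *Geometric Measure Theory.* Springer.

[5] Hall, P. (1985). Distribution of size, structure and number of vacant regions in a high-intensity mosaic. *Z. Wahrsch. verw. Gebiete* 70, 237–261.

[6] Henze, N. (2017). On the consistency of the spacings test for multivariate uniformity. arXiv:1708.09211.

[7] Janson, S. (1986). Random coverings in several dimensions. *Acta Math.* 156, 83–118.

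[8] Janson, S. (1987). Maximal spacings in several dimensions. *Ann. Probab.* 15, 274–280.

[9] Last, G., and Penrose, M. (2018). *Lectures on the Poisson Process.* Cambridge University Press.

[10] Penrose, M.D. (2026). Record times for coverage thresholds and maximal spacings. arXiv:2608.19104.

[11] Penrose, M.D., and Yang, X. (2024). On the rate of convergence in the Hall–Janson coverage theorem. arXiv:2405.16461.

[12] Peres, Y., and Yang, B. (2026). Maximal volume of convex bodies avoiding random points and lacunary dilates. arXiv:2610.09790.

[13] Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

[14] Weiss, L. (1960). A test of fit based on the largest sample spacing. *J. Soc. Indust. Appl. Math.* 8, 295–299.

[15] Zalcman, L. (1980). Offbeat integral geometry. *Amer. Math. Monthly* 87, 161–175.
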